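# Generalisation under Uniformity: a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a proof, a few lines long, of the theorem of Kowalczyk and Ferra on consistent learning with a $(\mu^n,C)$-uniform hypothesis space. The proof tests uniformity on the error pattern of the target concept itself. It needs no second sample, tail estimate or permutation group, and it gives the stated constants for every $\epsilon>0$. It also shows that, under the assumption as originally stated, the bound is at least 1 whenever $\epsilon\le 1$. We therefore add an independent short proof of a sharper bound from a much weaker assumption, and an example where that bound is exponentially small.

## 1 Introduction

Classical results of learning theory [1, 2, 7] bound the probability that a hypothesis with large error fits a random training sample. Kowalczyk and Ferra [3] gave such a bound for hypothesis spaces whose error patterns are, on average, evenly spread over the Boolean cube. Their proof has three ingredients: $(i)$ a second sample, controlled by a binomial tail estimate, $(ii)$ an average over a group of $2^m$ co-ordinate swaps, and $(iii)$ the uniformity assumption, applied to each Hamming sphere.

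We shall see that $(i)$ and $(ii)$ can be dropped and that $(iii)$ is needed at only one point of the cube. The target makes no errors, so the zero pattern occurs on every sample. Uniformity then forces the coefficient in the bound to be at least 1. The sum which it multiplies contains the term $\binom{2m}{m}2^{-m}\ge1$, and the theorem follows because no probability exceeds 1.

The theorem as stated is thus true for a trivial reason. However, it is remarked in [3, Section 4] that uniformity on certain special sets should suffice, and this version has real content once the zero pattern is left out. We prove it as well, again without the group.

## 2 Consistent Learning under Uniformity

We follow the notation of [3]. Let $(X,\mu)$ be a probability space, $H$ a non-empty set of functions $X\to\{0,1\}$, and $t:X\to\{0,1\}$ a *target concept*. All functions and sets which we integrate or measure are taken to be measurable, as they are in [3]. The *error patterns* on a sample $\vec x\in X^n$ form the set

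$$\pi_{t,\vec x}(H)\stackrel{def}{=}\{(|t-h|(x_1),\dots,|t-h|(x_n))\ ;\ h\in H\}\subset\{0,1\}^n .$$

Its cardinality is the number of dichotomies of $\vec x$ realised by $H$, whatever $t$ is. Its average density is

$$\bar{\Pr}_{H,\mu}(n)\stackrel{def}{=}2^{-n}\int|\pi_{t,\vec x}(H)|\,\mu^n(d\vec x).\tag{1}$$

Let $d_H$ be the VC-dimension of $H$. The only result of learning theory which we use is Sauer's lemma [6], in its usual form [1, 2]:

$$|\pi_{t,\vec x}(H)|\le(en/d_H)^{d_H}\qquad\text{for } n\ge d_H,\ \vec x\in X^n,\tag{2}$$

where the right side means 1 if $d_H=0$. It serves only to restate bounds in terms of $d_H$.

The space $H$ is called $(\mu^n,C)$-*uniform around* $t$ if

$$\int|\pi_{t,\vec x}(H)\cap S|\,\mu^n(d\vec x)\le C\,|S|\,\bar{\Pr}_{H,\mu}(n)\tag{3}$$

for all $S\subset\{0,1\}^n$. Finally, $Q^\epsilon(m)$ denotes the set of $\vec x\in X^m$ for which some $h\in H$ agrees with $t$ at $x_1,\dots,x_m$ although $\mu(h\ne t)\ge\epsilon$.

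**Theorem 1** (cf. [3, Theorem 1]) *Let $m\ge1$, let $t\in H$, and let $H$ be $(\mu^{2m},C)$-uniform around $t$. Then for every $\epsilon>0$*

$$\mu^m(Q^\epsilon(m))\ \le\ \mathcal E(m,\epsilon)\stackrel{def}{=}C\,\bar{\Pr}_{H,\mu}(2m)\sum_{j=\lceil m\epsilon/2\rceil}^{m}\binom{2m}{j}2^{-j}\tag{4}$$

*and*

$$\mathcal E(m,\epsilon)\ \le\ C\,\bar{\Pr}_{H,\mu}(2m)(3/2)^{2m}\ \le\ C\,(2em/d_H)^{d_H}(3/4)^{2m},\tag{5}$$

*the last inequality being asserted for $2m\ge d_H$. Moreover, $\mathcal E(m,\epsilon)\ge1$ if $\epsilon\le1$.* $\Box$

The complete proof is in the Appendix.

The restriction $\epsilon>8/m$ made in [3] is not needed. The proviso $2m\ge d_H$ is the range of (2), which is left tacit in [3]. It cannot simply be omitted: for $2em<d_H<\infty$ the last inequality would put the average number of patterns below 1.

**Corollary 2** *Let $t\in H$. Then $H$ is $(\mu^n,C)$-uniform around $t$ if and only if $C\bar{\Pr}_{H,\mu}(n)\ge1$. If one constant $C$ works for all $n$, then $d_H=\infty$.* $\Box$

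**Proof.** The zero vector $\vec 0$ always lies in $\pi_{t,\vec x}(H)$, so (3) for $S=\{\vec 0\}$ reads $1\le C\bar{\Pr}_{H,\mu}(n)$. Conversely, this inequality implies (3) for all $S$, since the left side of (3) is at most $|S|$. If $d_H<\infty$, then $\bar{\Pr}_{H,\mu}(n)\to0$ by (2), so no single $C$ works. Q.E.D.

An informative bound therefore requires an assumption which exempts $\vec 0$. Write $\|v\|$ for the number of ones in $v$, and put

$$S_{m,\epsilon}\stackrel{def}{=}\{(\vec 0,v)\in\{0,1\}^m\times\{0,1\}^m\ ;\ \|v\|\ge m\epsilon/2\}.$$

The special sets of [3, Section 4] are $S^{m,m}_{0,j}=\{(\vec 0,v)\ ;\ \|v\|=j\}$. Both sides of (3) are additive in $S$, so (3) for these sets with $j\ge m\epsilon/2$ implies (3) for $S_{m,\epsilon}$. Since $Q^\epsilon(m)$ is empty for $\epsilon>1$, we may confine ourselves to $\epsilon\le1$.

**Theorem 3** *Let $8/m\le\epsilon\le1$, and let $t$ be any target concept. If (3) holds with $n=2m$ for the single set $S=S_{m,\epsilon}$, then*

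$$\mu^m(Q^\epsilon(m))\ \le\ 2C\,\bar{\Pr}_{H,\mu}(2m)\sum_{j=\lceil m\epsilon/2\rceil}^m\binom mj\ \le\ \frac{16}{m+8}\,\mathcal E(m,\epsilon).\tag{6}$$

*In particular, as $m\ge8$, estimates (4) and (5) remain valid.* $\Box$

This too is proved in the Appendix. Define the *sample complexity* $m_L(\delta,\epsilon)$ as the least $m\ge1$ with $\mu^m(Q^\epsilon(m))\le\delta$.

**Corollary 4** *Let $1\le d_H<\infty$, $0<\epsilon\le1$ and $0<\delta\le C$. If the assumption of Theorem 3 holds for all $m\ge8/\epsilon$, then*

$$m_L(\delta,\epsilon)\le\left\lceil\max\left\{8/\epsilon,\ 5d_H+1.5\log_2\frac{2C}{\delta}\right\}\right\rceil.\ \Box\tag{7}$$

**Proof.** Let $m$ be the right side of (7). Write $d=d_H$ and $m=5d+u$, so that $u\ge1.5\log_2(2C/\delta)>0$. Since $10e<2^5$ and $e^{1/5}<2^{1/3}$,

$$(2em/d)^d=(10e)^d\left(1+\frac u{5d}\right)^d\le2^{5d}e^{u/5}\le2^{5d+u/3}.$$

The sum in (6) is at most $2^m$. Hence (6) and (2) give

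$$\mu^m(Q^\epsilon(m))\le2C(2em/d)^d\,2^{-m}\le2C\,2^{-2u/3}\le\delta.$$

Q.E.D.

## 3 An application to two classes of networks

Two examples show how much the assumptions of Theorems 1 and 3 differ.

Consider first a *threshold neuron* with $d_H=100$ trained on $m=602$ points, one of the cases in [3, Figure 1]. By Corollary 2 and (2), full uniformity around a target $t\in H$ requires

$$C\ge2^{1204}/(12.04\,e)^{100}>2^{700}.$$

The level $\delta/C=0.01$ used in that figure then corresponds to $\delta>1$.

Next consider the *parity networks*. Here $X=\mathbf F_2^d$ with $d\ge1$, the measure $\mu$ is uniform, $H$ is the set of all linear forms on $X$, and $t\in H$. As $h$ runs through $H$, so does $|t-h|=t+h\pmod 2$. Thus $\pi_{t,\vec x}(H)$ is the column space of the uniformly random $n\times d$ matrix with rows $x_1,\dots,x_n$.

The distribution of this space is invariant under invertible linear maps of $\mathbf F_2^n$. All non-zero vectors therefore belong to it with the same probability $q$, and

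$$q\le2^{-n}\bigl(1+(2^n-1)q\bigr)=\bar{\Pr}_{H,\mu}(n)\le2^{d-n}.$$

So (3) holds with $C=1$ for every $n$ and every $S$ not containing $\vec 0$, whereas full uniformity needs $C\ge2^{n-d}$. Theorem 3 yields

$$\mu^m(Q^\epsilon(m))\le2^{d+1-m}\qquad(8/m\le\epsilon\le1).$$

This is essentially the familiar union bound for parities. Its purpose here is to show that the weaker assumption can hold with a fixed $C$ and give exponential decay.

## 4 Discussion

The model and the estimates (4) and (5) are due to Kowalczyk and Ferra, and so is the suggestion to assume uniformity only on the sets $S^{m,m}_{0,j}$. Their argument adapts [1, Theorem 8.3.1]. As written it gives $2\mathcal E(m,\epsilon)$, because the factor 2 in their Eqn. (14) is lost in the final substitution. Both proofs below give $\mathcal E(m,\epsilon)$ itself.

The proof of Theorem 1 takes nothing from that argument except the routine passage from (4) to (5). The proof of Theorem 3 keeps one classical device, a second sample controlled by Chebyshev's inequality, which goes back to Vapnik and Chervonenkis [7] (see also [2]). In the classical argument, permutations show that few patterns have all their errors in the second half of the sample. Condition (3) bounds the number of such patterns directly, so the permutations can be omitted. Doing so also improves the factor $(3/2)^{2m}$ in (5) to $2^{m+1}$. This is why (7) has smaller coefficients than the expression $6.9\,d_H+2.4\log_2(C/\delta)$ of [3, Corollary 2].

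Later work in this direction evaluates a modified VC-formalism on two solvable models [5] and derives learning curves for multilayer perceptrons from densities of error patterns [4]. We are not aware of another proof of Theorem 1, or of an earlier statement of Corollary 2. We make no claim that multilayer perceptrons satisfy the assumption of Theorem 3 with a moderate constant.

## 5 Conclusions

The main theorem of [3] follows from its hypothesis at the zero pattern, and that same instance of the hypothesis makes the bound uninformative. If uniformity is assumed only on one set of non-zero patterns, a sharper bound follows by direct counting, and this bound can decay exponentially.

## 6 Appendix: Proofs of Theorems 1 and 3

Throughout, $K\stackrel{def}{=}C\bar{\Pr}_{H,\mu}(2m)$.

### Proof of Theorem 1

Since $t\in H$, we have $\vec 0\in\pi_{t,\vec x}(H)$ for every $\vec x$. So (3) with $S=\{\vec 0\}$ gives $K\ge1$. If $\epsilon>1$, then $Q^\epsilon(m)$ is empty and (4) holds. If $\epsilon\le1$, the sum in (4) contains the term $j=m$, whence

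$$\mathcal E(m,\epsilon)\ \ge\ \binom{2m}{m}2^{-m}\ =\ \prod_{i=1}^m\frac{m+i}{2i}\ \ge\ 1\ \ge\ \mu^m(Q^\epsilon(m)).$$

The two inequalities in (5) follow from $\sum_{j=0}^{2m}\binom{2m}{j}2^{-j}=(3/2)^{2m}$ and from (1) and (2) with $n=2m$, respectively. Q.E.D.

### Proof of Theorem 3

Put $k=\lceil m\epsilon/2\rceil$ and $S=S_{m,\epsilon}$. Then $4\le k\le m$ and $|S|=\sum_{j=k}^m\binom mj$. We prove the two inequalities of (6) in turn.

**Stage 1.** Fix $\vec x\in Q^\epsilon(m)$, and fix $h\in H$ which agrees with $t$ on $\vec x$ and has error $p\ge\epsilon$. The number $B$ of errors of $h$ on a random $\vec y\in X^m$ has mean $mp$ and variance at most $mp$. By Chebyshev's inequality,

$$\mu^m(B<m\epsilon/2)\le\mu^m(|B-mp|>mp/2)\le\frac4{mp}\le\frac12.$$

When $B\ge m\epsilon/2$, the error pattern of $h$ on $(\vec x,\vec y)$ lies in $S$. Hence

$$\int|\pi_{t,(\vec x,\vec y)}(H)\cap S|\,\mu^m(d\vec y)\ge\frac12\qquad\text{for every }\vec x\in Q^\epsilon(m).$$

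Integrating over $\vec x$ and applying (3), we get $\mu^m(Q^\epsilon(m))\le2K|S|$.

**Stage 2.** Expand $(1+z/2)^{2m}=\bigl((1+z)+z^2/4\bigr)^m$ by the binomial theorem and keep only the first two terms, $(1+z)^m+\frac m4z^2(1+z)^{m-1}$. The omitted terms have non-negative coefficients. Adding the coefficients of $z^k,\dots,z^m$ therefore gives

$$\sum_{j=k}^m\binom{2m}j2^{-j}\ \ge\ |S|+\frac m4\sum_{i=k-2}^{m-2}\binom{m-1}i\ \ge\ |S|+\frac m4\sum_{i=k-1}^{m-1}\binom{m-1}i\ \ge\ \Bigl(1+\frac m8\Bigr)|S|.$$

The second step uses $\binom{m-1}{k-2}\ge1=\binom{m-1}{m-1}$. The third uses Pascal's rule, by which

$$|S|=\sum_{i=k-1}^{m-1}\binom{m-1}i+\sum_{i=k}^{m-1}\binom{m-1}i\le2\sum_{i=k-1}^{m-1}\binom{m-1}i.$$

Thus $2K|S|\le\frac{16}{m+8}\mathcal E(m,\epsilon)$, which completes the proof of (6) and hence of (4). The derivation of (5) given above applies unchanged. Q.E.D.
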